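# Exact Tickets: Optimal Width for the Lottery Ticket Hypothesis in Spiking Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Strong Lottery Ticket Hypothesis (SLTH) says that pruning alone can turn a large random network into any sufficiently small target network. For Spiking Neural Networks (SNNs) of width $N$ and depth $L$ running for $T$ timesteps, Yao et al. proved it with a stated width of order $N^4LT/\delta$, up to a logarithm, where $\delta$ is the failure probability. Their theorem covers one input and assumes that membrane potentials have bounded density near the threshold. We remove this assumption. For zero reset potential and any rational or algebraic decay factor $\beta$, width $O(N^2(T+\log N)+\log(L/\delta))$ suffices to reproduce every output spike of every target on every input. This order is optimal for $T\ge\log N$. For one layer and $\beta=1/q$ we also find the leading constant: the threshold is $(1+o(1))N^2T\log_2q$ as $T\to\infty$ and then $N\to\infty$. A polynomial width suffices for almost every $\beta$, but for a dense set of $\beta$ no polynomial width does.

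## 1 Introduction

SNNs communicate by binary spikes, which makes them cheap to run on neuromorphic hardware. Such hardware has little memory, so it matters how much pruning can achieve.

The Lottery Ticket Hypothesis [2] proposes that a random network contains a sparse sub-network that trains well. Its strong form [3] drops the training. For Artificial Neural Networks (ANNs) the SLTH is a theorem [4–6], proved by passing small weight errors through a Lipschitz activation. In a spiking neuron, an arbitrarily small error can change a spike.

Yao et al. [1] handled this by assuming that each membrane potential has bounded density near the threshold. They insert a virtual layer of width $k$ before each target layer. Their main theorem gives agreement on an input with probability $1-\delta$ when

$$k\ge N^2\Big\lceil \frac{N}{C_{th}\epsilon}\log\frac{N^2L}{\delta-NCLT\epsilon}\Big\rceil ,$$

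where $C$ reflects the density bound and $C_{th}$ depends on the threshold. The best choice of $\epsilon$ gives order $CN^4LT\delta^{-1}\log(NL/\delta)$. Their proof appears to support $N^3$ in place of $N^4$.

We ask for agreement on all $2^{NT}$ inputs, with no assumption on the potentials, and for the least width that achieves it. There are two obstacles. First, a target potential may equal the threshold, so approximating the target weights does not suffice at any accuracy. We approximate a different weight vector, which fires identically and has a provable margin. Second, a lower bound must allow virtual neurons that compute nonlinear functions and have memory. We use widely spaced spikes to erase that memory, and then show that nonlinear virtual neurons bring no gain to leading order.

**Informal version of Theorems 4.3 and 5.1.** Let the decay factor be algebraic, the reset potential zero, and $T\ge\log N$. Width $k=\Theta(N^2T+\log(L/\delta))$ is necessary and sufficient for the following to hold with probability $1-\delta$. For every target $\hat G$, the random SNN has a sub-network $\tilde G$ with

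$$\max_{S\in\{0,1\}^{N\times T}}\ \max_{t\le T}\ \big\|\tilde G^t(S)-\hat G^t(S)\big\|=0 .$$

Our contributions are the following.

- We show that every spiking neuron has an equivalent with a margin controlled by the arithmetic of $\beta$ (Section 3).
- We prove an exact SLTH for all targets and inputs at once. Under the assumption of [1], we also reduce their width to $O(N\log(CNLT/\delta))$ for every $\beta$ (Section 4).
- We prove matching lower bounds, including the leading constant for $\beta=1/q$ (Section 5).
- We show that a polynomial bound requires some condition on $\beta$ (Section 6).

## 2 Related Work

**Strong lottery tickets in ANNs.** Malach et al. [4] proved the SLTH with polynomial overhead. Orseau et al. [5] and Pensia et al. [6] made the dependence on accuracy logarithmic. From [6] we borrow the use of Lueker's subset-sum theorem [7, 8] and the idea of counting masks for a lower bound. Kumar and Natale [9] obtain exact representation for ReLU networks when the target and random weights lie on a common finite grid. Here both are real. Ferré et al. [10] prove lower bounds for pruning whole neurons. We know of no earlier SLTH theorem whose upper and lower bounds share a leading constant.

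**Lottery tickets in SNNs.** Kim et al. [11] studied the question experimentally. The closest theorem is that of Yao et al. [1], whose neuron model, architecture and relay neuron we use.

**Precision of threshold units.** Muroga, Toda and Takasu [12] showed by a determinant argument that $O(N\log N)$ bits per weight suffice for a threshold gate. Håstad [13] showed this to be optimal. Section 3 extends the determinant argument to neurons with leak and reset.

## 3 Margin Modeling for Spiking Neurons

**Leaky Integrate-and-Fire (LIF) neurons.** As in [1], a neuron with weights $w$ and inputs $s^1,\dots,s^T\in\{0,1\}^N$ starts from $h^0=0$ and evolves by

$$u^t=h^{t-1}+w\cdot s^t,\qquad o^t=\operatorname{Hea}(u^t-u_{th}),\qquad h^t=V_{reset}\,o^t+\beta u^t(1-o^t).$$

Here $\operatorname{Hea}(x)$ is $1$ for $x\ge0$ and $0$ otherwise. Each layer reads the previous layer's spikes at the same timestep.

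Throughout, $0<\beta<1$, $0\le V_{reset}<u_{th}<1$, $N\ge2$ and $0<\delta\le1/2$. We write $\rho=V_{reset}/u_{th}$ and $C_{th}=(1-u_{th})/2$. Unless stated otherwise, constants depend only on $\beta,u_{th},V_{reset}$.

Let $t_0$ be the last firing time before $t$, or $0$ if there is none. Unrolling the recursion gives

$$u^t-u_{th}=w\cdot z-u_{th}\kappa,\qquad z=\sum_{t_0<t'\le t}\beta^{t-t'}s^{t'},\tag{1}$$

where $\kappa=1$ if $t_0=0$, and $\kappa=1-\rho\beta^{t-t_0-1}$ otherwise.

**Margins.** Eq. (1) reduces the dynamics to finitely many linear inequalities.

**Definition 3.1. Firing Test.** A test is a pair $(z,\kappa)$ with $z=\sum_{i=0}^{T-1}\beta^is_i$, $s_i\in\{0,1\}^N$, and $\kappa\in\{1\}\cup\{1-\rho\beta^i:0\le i<T\}$. A vector $w$ passes it if $w\cdot z\ge u_{th}\kappa$. The margin of $w$ is the minimum of $|w\cdot z-u_{th}\kappa|$ over all tests.

**Lemma 3.2.** Two vectors that pass the same tests produce the same spikes on every input. This holds in particular if $w$ has margin $\mu$ and $\|w'-w\|_\infty<\mu/(NT)$.

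**Definition 3.3. Separation.** For integers $D,H\ge2$, let $\Delta_\beta(D,H)$ be the least nonzero value of $|P(\beta)|$. Here $P$ ranges over integer polynomials of degree at most $D$ whose coefficients have absolute sum at most $H$.

The next estimates are of a classical kind; see [14].

**Lemma 3.4.**

(a) If $\beta=p/q$ with integers $p,q\ge1$, then $\Delta_\beta(D,H)\ge q^{-D}$.

(b) If $\beta$ is algebraic, then $\log(1/\Delta_\beta(D,H))=O(D+\log H)$.

(c) For Lebesgue-almost every $\beta$, $\log(1/\Delta_\beta(D,H))=O(D\log(DH))$.

When $\rho$ is rational with denominator $b$, which includes the usual case $V_{reset}=0$, put

$$R=\lfloor 1/u_{th}\rfloor+1,\quad D=(N+1)T,\quad H=bRD^{N+1},\quad \epsilon_*=\frac{\Delta_\beta(D,H)}{2NTH}.\tag{2}$$

**Theorem 3.5. Robust Equivalent Neuron.** Let $\rho$ be rational. For every $\hat w\in[-1,1]^N$ there is $w^\circ\in[-2,2]^N$ such that every $w$ with $\|w-w^\circ\|_\infty\le\epsilon_*$ produces the same spikes as $\hat w$ on every input of length $T$.

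The proofs are in Appendix B.

## 4 Proving the Exact Lottery Ticket Hypothesis for SNNs

A *target network* $\hat G$ has $L$ LIF layers with weight matrices in $[-1,1]^{N\times N}$. This includes the targets of [1], whose weights are bounded by $1/\sqrt N$.

The *large network* $G$ has $2L$ LIF layers. Its matrices alternate between $V^l\in\mathbb R^{k\times N}$ and $W^l\in\mathbb R^{N\times k}$, with i.i.d. $\mathrm U[-1,1]$ entries. A sub-network sets some entries of these matrices to zero. It is an *exact ticket* for $\hat G$ if it has the same output spikes on all $S\in\{0,1\}^{N\times T}$.

Let $k^*(N,T,L,\delta)$ be the least $k$ for which, with probability at least $1-\delta$, $G$ contains an exact ticket for every target. This probability is nondecreasing in $k$, since surplus neurons can be pruned. Proofs for this section are in Appendix C.

**Realizing the linear maps.**

*Step 1: Copy a spike train.* We call each input coordinate of a layer a line. The following observation is from [1].

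**Lemma 4.1. Relay.** A neuron whose only nonzero incoming weight is some $v\ge u_{th}$ copies the spikes of that line.

*Step 2: Build weights from relays.* Relays of the same line fire together, so their outgoing weights add, and pruning selects a subset sum. Call $G$ *$\epsilon$-universal* if, for any $L$ matrices in $[-2,2]^{N\times N}$, some sub-network computes the same map as an $L$-layer SNN whose weights are entrywise within $\epsilon$ of them.

**Lemma 4.2. Universal Layers.** There is a constant $c$ such that, for $0<\epsilon\le1$ and $k\ge c\,(N\log(N/\epsilon)+\log(L/\delta))$, $G$ is $\epsilon$-universal with probability at least $1-\delta$.

**Preserving the spikes.**

*Step 3: All targets and all inputs.* We apply Lemma 4.2 to the robust weights of Theorem 3.5.

**Theorem 4.3. Exact Equivalence.** Let $\rho$ be rational. For every $\beta$, with $D,H$ as in Eq. (2),

$$k^*=O\Big(N\log\frac1{\Delta_\beta(D,H)}+N^2\log(NT)+\log\frac L\delta\Big).$$

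In particular:

(a) for algebraic $\beta$, $\;k^*=O\big(N^2(T+\log N)+\log(L/\delta)\big)$;

(b) for almost every $\beta$, $\;k^*=O\big(N^3T\log(NT)+\log(L/\delta)\big)$.

*Step 4: The density setting.* For a direct comparison with [1], let the target and the inputs $S_1,\dots,S_M$ be random. Suppose that for some $C\ge1$, the potential $\hat u$ of each target neuron, at each timestep and on each $S_m$, satisfies

$$\Pr\big[|\hat u-u_{th}|\le x\big]\le Cx\qquad\text{for all }x>0.\tag{3}$$

The assumption of [1] is a density bound $p_{sup}$ within some distance $x_0$ of $u_{th}$. It implies Eq. (3) with $C=\max(1,2p_{sup},1/x_0)$. The next theorem combines their argument with the subset sums of [6].

**Theorem 4.4. Dataset Equivalence.** There is a constant $c$ such that, for any $\beta$ and $\rho$, if Eq. (3) holds and $k\ge cN\log(CMNLT/\delta)$, then with probability at least $1-\delta$ one sub-network matches the target on all of $S_1,\dots,S_M$.

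**Corollary 4.5. Typical Targets.** Let the target weights be independent with densities at most $p_{sup}$. For any $\beta$ and $\rho$, width $O(N^2T+N\log(p_{sup}L/\delta))$ gives an exact ticket with probability at least $1-\delta$.

## 5 Optimality of the Width

**The order of growth.** The spikes of a LIF neuron can reveal $\Omega(NT)$ bits of each of $\Omega(N)$ weights. The mask has to store these bits.

**Theorem 5.1. Width Lower Bound.** For any $\beta$ and $\rho$, all sufficiently large $N$, all $T\ge1$ and all $L\le2^{N/12}$,

$$k^*=\Omega\big(N^2T+\log(L/\delta)\big).$$

Moreover, there are constants $c,K_0>0$ with the following property. For each integer $K\in[K_0,2^{cNT}]$ there are at most $NLK$ inputs and a random target satisfying Eq. (3) with $C=O(1)$. Matching this target on these inputs with probability at least $1/2$ requires $k\ge cN\log K$, for any fixed weights of $G$.

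So Theorem 4.3(a) is optimal for $T\ge\log N$, and within a factor $O(\log N)$ otherwise. Taking $K\ge NLT$ shows that the dependence $N\log M$ in Theorem 4.4 is optimal too.

**The leading constant.** Counting all masks loses a constant factor, because it credits the masks of $V$ and $W$ equally. To do better we need to know what virtual neurons can compute. Call an input *$r$-spaced* if any two timesteps that carry spikes are at least $r$ apart.

**Lemma 5.2. Forgetting.** Let $L=1$, and suppose $\eta_r:=(N+1)\beta^{r-1}/(1-\beta)<u_{th}$. With probability at least $1-k2^N\eta_r$ over $V$, the following holds for every virtual neuron $a$, every mask $m_a\in\{0,1\}^N$ of its weights $v_a$, and every $r$-spaced input. Its output at time $t$ is

$$\phi_a(s^t):=\operatorname{Hea}\big((m_a\odot v_a)\cdot s^t-u_{th}\big).$$

**Theorem 5.3. Sharp Threshold.** Fix $N\ge4$ and $\lambda>0$, take $L=1$, and let $T\to\infty$.

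(a) For any $\beta$ and $\rho$ there are explicit targets $\hat G_T$ for which $G$ contains an exact ticket with probability $o(1)$, whenever $k\le\lambda T$ and

$$\lambda<\lambda_-:=\frac{N(N-1)(N-3)}{N+3\log_2N}\,\log_2\frac1\beta .$$

(b) Let $\beta=p/q$ and let $\rho$ be rational. Then $G$ contains exact tickets for all targets with probability $1-o(1)$, whenever $k\ge\lambda T$ and

$$\lambda>\lambda_+:=\frac{N(N+1)}{1-(1-C_{th})^N}\,\log_2q .$$

For $\beta=1/q$, both $\lambda_-$ and $\lambda_+$ equal $(1+O(\frac{\log N}N))N^2\log_2q$. For the common choice $\beta=1/2$, the threshold is therefore asymptotically $N^2T$: one virtual neuron per target weight per timestep. The proofs are in Appendix D.

## 6 The Role of the Decay Factor

**Discussion.** The exceptional set in Theorem 4.3(b) cannot be removed. If $\beta$ is extremely close to a root of $nx^i=1$, a target can separate inputs that are almost affinely dependent. A random network then needs a very large width to do the same.

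**Theorem 6.1. Exceptional Decay Factors.** For any $u_{th}$ and $V_{reset}$ there is a dense $G_\delta$ set of $\beta\in(0,1)$ for which

$$k^*(N,T,1,1/2)>\exp\sqrt{NT}$$

holds for infinitely many pairs $(N,T)$.

The proof is in Appendix E.

**Limitations.** Our tickets are shown to exist, and we give no efficient algorithm to find them. The lower bounds concern the architecture of [1] and targets with weights in $[-1,1]$. Two gaps remain: a factor of at most $\log N$ for algebraic $\beta$ when $T<\log N$, and a factor $N\log(NT)$ for almost every $\beta$.

## 7 Conclusions

The SLTH holds exactly in SNNs, on all inputs and without a distributional assumption. For algebraic decay factors and $T\ge\log N$ the required width is $\Theta(N^2T+\log(L/\delta))$. For one layer and $\beta=1/q$ its leading constant is $\log_2q$. For general $\beta$, whether a polynomial width suffices depends on the arithmetic of $\beta$.

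## Appendix A. Notations

| Symbol | Meaning |
|---|---|
| $N,L,T$ | Target width, target depth, number of timesteps |
| $k,\ k^*$ | Virtual width, and its least sufficient value |
| $v_{aj},\ w_{ia}$ | Weights into and out of virtual neuron $a$ |
| $\mathbf e_j$ | Spike vector in which only line $j$ fires |
| lag $g$ | Timestep $T-g$ |
| $\odot$ | Entrywise product |

## Appendix B. Proofs of Margin Modeling

**Proof of Lemma 3.2.** Use induction on $t$. If the two neurons agree before $t$, Eq. (1) applies the same test to both at time $t$. The second claim follows from $\|z\|_1\le NT$. ∎

**Proof of Lemma 3.4.** Part (a) holds because $q^DP(p/q)$ is an integer.

For $f=a\prod_i(x-\alpha_i)$, the Mahler measure is $\mathcal M(f)=|a|\prod_i\max(1,|\alpha_i|)$. It is multiplicative and at most the absolute sum of the coefficients. It is at least $1$ for nonzero integer polynomials.

(b) Let $Q=a\prod_{i=1}^n(x-\beta_i)$ be the minimal polynomial of $\beta$ over $\mathbb Z$. If $P(\beta)\ne0$, then $a^D\prod_iP(\beta_i)$ is a nonzero integer. Since $|P(\beta_i)|\le H\max(1,|\beta_i|)^D$, we obtain Liouville's inequality $|P(\beta)|\ge H^{1-n}\mathcal M(Q)^{-D}$.

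(c) We use two results of Mahler [15] for polynomials $f$ of degree $d\ge2$.

- Every complex $f$ satisfies $|\operatorname{disc}f|\le d^d\mathcal M(f)^{2d-2}$.
- If $f$ has integer coefficients and simple roots, these roots are at least $d^{-(d+2)/2}\mathcal M(f)^{1-d}$ apart.

For integers $n,m\ge1$ put $X=2nm$. Let $\mathcal A(n,m)$ be the set of roots of irreducible integer polynomials of degree at most $n$ and measure at most $m$. Any two of its points are roots of an integer polynomial with simple roots, degree at most $2n$ and measure at most $m^2$. They are therefore at least $X^{-4n}$ apart. All points have modulus at most $m$, so

$$|\mathcal A(n,m)|\le(2mX^{4n}+1)^2\le X^{12n}.$$

The reals within $X^{-14n}$ of $\mathcal A(n,m)$ have Lebesgue measure at most $2X^{-2}$, which is summable over $(n,m)$. By Borel–Cantelli, almost every transcendental $\beta$ admits a constant $c$ with $\operatorname{dist}(\beta,\mathcal A(n,m))\ge X^{-cn}$ for all $n,m$.

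Let $Q$ be irreducible of degree $n$ and measure at most $m$, and let $\alpha$ be its root nearest to $\beta$. Every other root $\alpha'$ has $|\beta-\alpha'|\ge|\alpha-\alpha'|/2$. Hence $|Q(\beta)|\ge2^{-n}|\beta-\alpha|\,|Q'(\alpha)|$. For $n\ge2$,

$$1\le|\operatorname{disc}Q|=|Q'(\alpha)|^2\,\Big|\operatorname{disc}\frac{Q}{x-\alpha}\Big|\le|Q'(\alpha)|^2n^nm^{2n},$$

where a linear polynomial has discriminant $1$. So $|Q'(\alpha)|\ge(nm)^{-n}$, which also holds for $n=1$. It follows that $|Q(\beta)|\ge X^{-(c+1)n}$.

Each irreducible factor of $P$ has measure at most $H$. Multiplying over the factors gives $|P(\beta)|\ge(2DH)^{-(c+1)D}$. ∎

**Proof of Theorem 3.5.** For each test let $\sigma=1$ if $\hat w$ passes it, and $\sigma=-1$ otherwise. Maximize $\mu$ over $(y,\mu)\in\mathbb R^{N+1}$ subject to

$$\sigma\,(y\cdot z-\kappa)\ge\mu\ \text{ for all tests},\qquad |y_j|\le R,\qquad\mu\ge0.$$

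The test $(0,1)$ gives $\mu\le1$, so the feasible set is bounded.

Take $y=(1+\xi)\hat w/u_{th}$ with small $\xi>0$. Since every $\kappa$ is positive, passed tests become strict inequalities. Failed tests remain strict, and $|y_j|\le R$ because $R>1/u_{th}$. So the optimum $\mu^*$ is positive.

The optimum is attained at a vertex, which solves $N+1$ independent tight constraints. Let $A$ be their matrix. Cramer's rule gives $\mu^*=\det A'/\det A$, where $A'$ has the right-hand sides as its last column. The entries of $A$ have modulus at most $T$, so $|\det A|\le D^{N+1}$.

The first $N$ columns of $A'$ contain polynomials in $\beta$ of degree below $T$ with coefficients in $\{0,\pm1\}$. The last column has entries $\pm\kappa$ or $\pm R$. Hence $b\det A'=P(\beta)$ for an integer polynomial $P$ of degree at most $D$. As $R\ge2$, its absolute coefficient sum is at most $(N+1)!\,T^NbR\le H$.

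Since $\mu^*>0$, we have $P(\beta)\ne0$, and so $\mu^*\ge\Delta_\beta(D,H)/(bD^{N+1})$.

Let $w^\circ=u_{th}y$ at this vertex. Then $\|w^\circ\|_\infty\le u_{th}R<2$. It passes the same tests as $\hat w$, with margin at least $u_{th}\mu^*\ge\Delta_\beta(D,H)/H=2NT\epsilon_*$. Lemma 3.2 completes the proof. ∎

## Appendix C. Proofs of the Exact Lottery Ticket Hypothesis

**Proof of Lemma 4.1.** Suppose $h^{t-1}\in[0,V_{reset}]$, as holds initially. With an input spike, $u^t\ge u_{th}$, so the neuron fires and resets. Without one, $u^t=h^{t-1}<u_{th}$, so it stays silent and its state decays. In both cases $h^t\in[0,V_{reset}]$. ∎

**Proof of Lemma 4.2.** We use Lueker's theorem [7] as stated in [8, Theorem 1]:

> There is a constant $c_0$ such that, for $0<\eta<1/3$, the subset sums of at least $c_0\log(1/\eta)$ independent $\mathrm U[-1,1]$ variables come within $\eta$ of every point of $[-1,1]$, with probability at least $1-\eta$.

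Put $\eta=(\epsilon/(8N))^4$ and $m=\lceil c_1\log(1/\eta)\rceil$. Choose the constant $c_1\ge1$ so that $C_{th}m/2\ge2\lceil c_0\log(1/\eta)\rceil$ and $e^{-C_{th}m/8}\le\eta$.

Split one virtual layer into $B=\lfloor k/m\rfloor$ blocks of size $m$. For large $c$ we have $B\ge2N$. Call a block *good* if, for all $i,j$, the subset sums of

$$\{w_{ia}: a\text{ in the block},\ v_{aj}\ge u_{th}\}$$

come within $\epsilon$ of every point of $[-2,2]$.

For each $j$, Chernoff's bound gives at least $C_{th}m/2$ such indices $a$, except with probability $\eta$. Condition on $V$ and apply Lueker's theorem to two halves of these indices. For each $(i,j)$ this approximates $[-2,2]$ within $2\eta\le\epsilon$, except with probability $2\eta$. A block is therefore bad with probability at most $3N^2\eta\le\sqrt\eta/4$.

The blocks are independent. If fewer than $N$ are good, then more than $B/2$ are bad, which has probability at most

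$$2^B(\sqrt\eta/4)^{B/2}=\eta^{B/4}\le e^{-k/(16c_1)}\le\delta/L .$$

So with probability at least $1-\delta$, every virtual layer has $N$ good blocks.

Assign one good block to each line $j$. In it keep only the incoming weights $v_{aj}\ge u_{th}$, and disconnect all other virtual neurons. By Lemma 4.1, output neuron $i$ then receives $\sum_j\tilde w_{ij}s_j^t$. Each $\tilde w_{ij}$ is a freely chosen subset sum from the block of line $j$. ∎

**Proof of Theorem 4.3.** Apply Lemma 4.2 with $\epsilon=\epsilon_*$. The resulting event does not depend on the target. Given a target, replace each row $\hat w$ by its $w^\circ$, and realize the new matrices within $\epsilon_*$. By Theorem 3.5 each layer computes the same map as the target layer, so the compositions agree.

Eq. (2) gives $\log(N/\epsilon_*)=\log(1/\Delta_\beta(D,H))+O(N\log(NT))$, which is the general bound. For (a) and (b), use Lemma 3.4 with $D=O(NT)$ and $\log H=O(N\log(NT))$. ∎

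**Proof of Theorem 4.4.** Put $\epsilon=\delta/(2CMN^2LT^2)$. By Lemma 4.2, $G$ is $\epsilon$-universal except with probability $\delta/2$. By Eq. (3), all $MNLT$ target potentials are more than $NT\epsilon$ from $u_{th}$, except with probability $\delta/2$.

Realize the target weights within $\epsilon$, and use induction on layers and timesteps. If corresponding neurons have the same inputs and earlier spikes, Eq. (1) shows that their potentials differ by at most $NT\epsilon$. Their next outputs therefore agree. ∎

**Proof of Corollary 4.5.** Put $\gamma=u_{th}-V_{reset}$, so that $u_{th}\kappa\ge\gamma$ for every test. Fix an input, a neuron and a timestep, and condition on the earlier layers. Eq. (1) leaves at most $T$ possible tests, one for each $t_0$.

For $x\le\gamma/2$, the event $|\hat w\cdot z-u_{th}\kappa|\le x$ requires $\|z\|_\infty\ge\gamma/(2N)$. Integrating over the weight at the largest coordinate of $z$ bounds its probability by $4p_{sup}Nx/\gamma$. So Eq. (3) holds with $C=4p_{sup}NT/\gamma$, the case $x>\gamma/2$ being trivial. Apply Theorem 4.4 to all $M=2^{NT}$ inputs. ∎

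## Appendix D. Proofs of Optimality

**Proof of Theorem 5.1.** Let $n=\lfloor N/5\rfloor$. In every layer, including the input, reserve five groups of $n$ lines: ruler, query, address, probe and collector. Unspecified weights and input spikes are zero.

*The target.* Ruler, query and address lines are relayed with weight $1$. Collector $i$ receives weight $1$ from probe $i$ and from collector $i$ of the previous layer.

Choose distinct sets $A_1,\dots,A_L$ of $\lfloor n/2\rfloor$ address lines, which is possible for large $N$. Let $B=\lceil1/\beta\rceil$ and $J=\lfloor n/B\rfloor$. Form $J$ bundles of $B$ ruler lines, indexed by $g=0,\dots,J-1$. Probe $i$ of layer $l$ has these weights:

- $-\beta^{gT+1}$ from each line of bundle $g$;
- $-1$ from each address line outside $A_l$;
- an independent $b_{lij}\sim\mathrm U[u_{th},1]$ from query line $j$.

*The inputs.* For small $c$ we have $\beta^{JT}\le1/K$. For $0\le m<K$, the greedy expansion of $m/K$ gives digits $d_\ell\in\{0,\dots,B\}$ with

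$$x_m:=\sum_{\ell=1}^{JT}d_\ell\beta^\ell\in\Big(\frac{m-1}K,\frac mK\Big].$$

In input $(l,j,m)$, fire $d_{gT+1+t}$ lines of bundle $g$ at lag $t$, for $0\le t<T$. At time $T$ also fire query line $j$ and the lines of $A_l$. This gives $LnK$ inputs.

Every probe potential is nonpositive, except possibly in layer $l$ at time $T$. There, probe $i$ has potential $b_{lij}-x_m$. The probes and collectors of the last layer therefore reveal, for each $i$, whether $b_{lij}-u_{th}\ge x_m$.

Each potential in the network is at most $V_{reset}$, or at least $1$, or a fixed translate of one $b_{lij}$. Hence Eq. (3) holds with $C=O(1)$.

*Counting.* The points $x_m$ cut $[0,1]$ into intervals of length at most $2/K$. A fixed sub-network thus matches the target with probability at most $(C_{th}K)^{-Ln^2}$. There are at most $2^{2NkL}$ sub-networks, so success probability $1/2$ requires

$$2NkL\ge Ln^2\log_2(C_{th}K)-1.$$

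For large $K_0$ and small $c$, this gives $k\ge cN\log K$. Taking $K=\lfloor2^{cNT}\rfloor$ gives $k^*=\Omega(N^2T)$.

*Dependence on $L/\delta$.* Take the target whose matrices are all the identity. It copies its input. A neuron in a width-$N$ layer of $G$ whose $k$ incoming weights are all negative never fires, and then no sub-network is injective. Hence $(1-2^{-k})^{NL}\ge1-\delta$ is necessary. This gives $k^*\ge\log_2(NL/(2\delta))$. ∎

**Proof of Lemma 5.2.** For $s\ne0$, the variable $v_a\cdot s$ has density at most $1/2$. So with the stated probability, $|v_a\cdot s-u_{th}|>\eta_r$ for all $a$ and all $s\in\{0,1\}^N$.

A LIF state always satisfies $h<u_{th}$, so no neuron fires without input. Unrolling the recursion gives $|h|\le(N+1)/(1-\beta)$ for a virtual neuron. A timestep carrying spikes is either the first such timestep or follows $r-1$ silent ones. In both cases $|h^{t-1}|\le\eta_r$, which is too small to affect the firing decision. ∎

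On this event, output neuron $i$ receives $F_i(s^t)$ at time $t$, where

$$F_i(s)=\sum_{a\text{ connected to }i}w_{ia}\,\phi_a(s),\qquad F_i(0)=0,\qquad |F_i|\le k.\tag{4}$$

If it has not fired before $T$, its final potential is $\sum_t\beta^{T-t}F_i(s^t)$.

**Proof of Theorem 5.3(a).** Here constants may depend on $N$ and $\lambda$, and $T$ is large. Number the lines $0,\dots,n$, where $n=N-1$. Put

$$r=\lceil\sqrt T\rceil,\qquad g_j=T-1-jr,\qquad\zeta=2\beta^{g_n}=\beta^{T-o(T)}.$$

The event of Lemma 5.2 has probability $1-o(1)$. Fix a $V$ for which it holds.

*Step 1: The target.* All $N$ target neurons have the weights

$$\hat w_0=u_{th},\qquad\hat w_j=(-1)^{n-j+1}\beta^{g_1+\dots+g_j}\quad(1\le j\le n).$$

Thus $\hat w_n<0$, and $\hat w_j+\beta^{g_j}\hat w_{j-1}=0$ for $j\ge2$.

Let $\mathcal Q$ be the set of spike vectors supported on $\{2,\dots,n\}$. For $s\in\mathcal Q$, the input $Z_s$ presents $\mathbf e_0$ at lag $0$, $s$ at lag $r$, and $\mathbf e_{j-1}$ at lag $r+g_j$ for each $j$ with $s_j=1$. The input $Z_s'$ also presents $\mathbf e_n$ at lag $T-1$. All these inputs are $r$-spaced.

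The target is silent before $T$, since $\sum_{j\ge1}|\hat w_j|\to0$. Its final potential is $u_{th}$ on $Z_s$ and smaller on $Z_s'$. So it fires on $Z_s$ and not on $Z_s'$.

*Step 2: A ticket must be very precise.* Let $F=F_i$ come from an exact ticket. Put $y_j=F(\mathbf e_j)$ and

$$E(s)=F(s)+\sum_{j\ge2}s_j\beta^{g_j}y_{j-1}.$$

Agreement on $Z_s$ and $Z_s'$ gives

$$0\le y_0-u_{th}+\beta^rE(s)<-\beta^{T-1}y_n.$$

In particular $y_n<0$. Subtracting the case $s=0$ yields

$$|E(s)|<\theta:=\beta^{g_1}|y_n|\le\zeta|y_n|/2\qquad(s\in\mathcal Q).\tag{5}$$

Taking $s=\mathbf e_j$ gives $|y_j|\le(\zeta/2)|y_{j-1}|+\theta$. If $|y_j|\ge|y_n|$, then $\theta\le|y_j|/2$, and so $|y_j|\le\zeta|y_{j-1}|$. Downward induction from $j=n$ therefore gives

$$0<|y_j|\le\zeta|y_{j-1}|\quad(2\le j\le n),\qquad\theta\le\epsilon:=k\zeta^n.\tag{6}$$

Also, for $s\in\mathcal Q$,

$$\Big|F(s)-\sum_{j\ge2}s_jy_j\Big|=\Big|E(s)-\sum_{j\ge2}s_jE(\mathbf e_j)\Big|\le N\theta.\tag{7}$$

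Iterating Eq. (5) with $s=\mathbf e_j$ gives $|y_j-y_1\hat w_j/\hat w_1|\le N\theta$. So on $\mathcal Q$, $F$ is within $2N^2\theta$ of $y_1f$, where $f(s)=\hat w\cdot s/\hat w_1$ satisfies $|f|\le1$.

Round $y_1\in[-k,k]$ toward zero to a multiple of $\epsilon$. Then $F|_{\mathcal Q}$ is uniformly within $3N^2\epsilon$ of a member of a fixed list of at most $3\zeta^{-n}$ functions. Call an output with this property *precise*.

*Step 3: A ticket spans the linear functions.* Let $U_i\subseteq\mathbb R^{\mathcal Q}$ be the span of the functions $\phi_a|_{\mathcal Q}$ connected to output $i$. Only $O(1)$ subspaces are spanned by Boolean functions on $\mathcal Q$. Let $\Lambda$ be the span of the coordinate functions $\chi_j(s)=s_j$, $2\le j\le n$. We claim that $\Lambda\subseteq U_i$.

Let $\pi$ be the orthogonal projection onto $U_i^\perp$, so that $\pi(F|_{\mathcal Q})=0$. Suppose that $j$ is the least index with $\pi\chi_j\ne0$. Eqs. (5)–(7) give $|y_j|\,\|\pi\chi_j\|=O(\zeta|y_j|)$. But $\|\pi\chi_j\|$ is bounded below, because there are finitely many subspaces. This contradicts $\zeta\to0$.

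Write $\dim U_i=N-2+\nu_i$ with $\nu_i\ge0$, and let $\bar\nu$ be the mean of the $\nu_i$.

*Step 4: Each dimension costs probability.* A *configuration* specifies, for each virtual neuron $a$, the set $I_a$ of outputs connected to it. If $I_a\ne\emptyset$, it also specifies $\phi_a|_{\mathcal Q}$. A configuration determines the spaces $U_i$, and it determines each $F_i|_{\mathcal Q}$ as a function of $W$.

Fix a configuration and an output $i$, and let $d=\dim U_i$. The matrix $(\phi_a(s))$, with $a$ connected to $i$ and $s\in\mathcal Q$, has a nonsingular $d\times d$ submatrix. Its determinant is a nonzero integer. Conditionally on the weights outside this submatrix, the corresponding $d$ values of $F_i$ have joint density at most $2^{-d}$.

So output $i$ is precise with probability at most $3\zeta^{-n}(3N^2\epsilon)^d=2^{o(T)}\beta^{nT(d-1)}$. The rows of $W$ are independent. Hence all outputs are precise with probability at most

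$$2^{o(T)}\,\beta^{N(N-1)(N-3+\bar\nu)T}.\tag{8}$$

*Step 5: Each dimension adds few configurations.* Fix spaces $U_1,\dots,U_N$ containing $\Lambda$, and a virtual neuron $a$. We claim that its masks produce at most $N^22^{\nu_i}$ distinct functions in $U_i$.

Expand functions on $\mathcal Q$ as multilinear polynomials. A class modulo $\Lambda$ is described by the coefficients of the monomials of degree other than one. Since $\dim(U_i/\Lambda)=\nu_i$, some $\nu_i$ of these coefficients determine the class of any member of $U_i$.

Masking replaces some variables by zero. So each coefficient of $\phi_a$ is either zero or equal to its unmasked value, and at most $2^{\nu_i}$ classes occur.

Two Boolean functions in one class differ by a linear form with values in $\{0,\pm1\}$. Such a form has at most one coefficient $1$, at most one coefficient $-1$, and all others zero. There are at most $N^2$ such forms, which proves the claim.

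Order the outputs so that $\nu_1\ge\dots\ge\nu_N$, and put $\nu_i'=\min(\nu_i,N)$. From $(N-i)(N-\nu_i')\ge0$ we get

$$i+\nu_i'\le N+i\nu_i'/N\le N+\bar\nu.$$

There are $2^{i-1}$ sets $I_a$ with largest element $i$, and neuron $a$ has only $2^N$ incoming masks. So its number of options is at most

$$1+\sum_{i=1}^N2^{i-1}N^22^{\nu_i'}\le N^32^{N+\bar\nu}.$$

Hence at most $2^{k(N+\bar\nu+3\log_2N)}$ configurations have the given spaces.

*Step 6: Union bound.* The ratio $(N-3+\bar\nu)/(N+\bar\nu+3\log_2N)$ increases with $\bar\nu$. So the bound in Eq. (8) is at most $2^{o(T)-\lambda_-T(N+\bar\nu+3\log_2N)}$. Multiplying by the number of configurations gives at most $2^{o(T)-(\lambda_--\lambda)NT}$. The sum over the $O(1)$ choices of spaces tends to zero. ∎

Part (b) needs a subset-sum theorem with leading constant one. That constant is known from the number-partitioning transition [16]. We prove the version for all targets that we need, using the second-moment and squaring method of Erdős and Rényi [17].

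**Lemma D.1. Sharp Subset Sums.** As $m\to\infty$, with probability $1-o(1)$ the subset sums of $m+O(m^{0.8})$ independent $\mathrm U[-1,1]$ variables come within $2^{1-m}$ of every point of $[-2,2]$.

*Proof.* Put $\epsilon=2^{-m}$, $I=\lceil2\log_2m\rceil$ and $K=I+3$. Call a point *covered* if it lies within $\epsilon$ of a subset sum of the variables revealed so far. Each of four stages succeeds with probability $1-o(1)$.

*Stage 1.* Reveal $m$ variables. Let $Y,Y'$ be the sums of two independent, uniformly random subsets of them. Then $\Pr[|Y-Y'|\le\epsilon]\le2^{-m}+\epsilon=2\epsilon$ and $\mathbb EY^2\le m$. By Markov's inequality we may assume that, conditionally on the variables,

$$\Pr[|Y-Y'|\le\epsilon]\le m^{0.1}\epsilon,\qquad\Pr[|Y|\le m^{0.6}]\ge1/2.$$

Partition $\mathbb R$ into cells of length $\epsilon$. By Cauchy–Schwarz, at least $1/(4m^{0.1}\epsilon)$ cells contain a subset sum of modulus at most $m^{0.6}$. These cells are covered. So some unit interval $J$, with center of modulus at most $m^{0.6}+2$, contains a covered set $A$ of measure at least $m^{-0.7}/20$.

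*Stage 2.* Reveal $\lceil m^{0.8}\rceil$ more variables. The positive ones total more than $3m^{0.6}$, and the negative ones less than $-3m^{0.6}$. Their partial sums have gaps of at most $1$. So for each $x\in[-K,K]$, some subset sum $b_x$ of this stage puts $x-b_x$ within $1/2$ of the center of $J$.

*Stage 3.* Reveal another $\lceil m^{0.8}\rceil$ variables. Each such variable $X$ satisfies $x-b_x-X\in A$ with probability at least $m^{-0.7}/40$, independently, and this covers $x$. The expected uncovered measure in $[-K,K]$ is thus at most $2K\exp(-m^{0.1}/40)$. We may assume that this measure is at most $a_0:=1/m$.

*Stage 4.* Reveal $I$ more variables, one at a time. Let $\mu_i$ be the uncovered measure in $[-K+i,K-i]$ after $i$ of them. A point $x$ stays uncovered after revealing $X$ only if both $x$ and $x-X$ were uncovered. So the conditional expectation of $\mu_{i+1}$ is at most $\mu_i^2/2$.

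Put $a_{i+1}=a_i^{3/2}$. Given $\mu_i\le a_i$, the event $\mu_{i+1}>a_{i+1}$ has probability at most $m^{-1/2}$. Hence $\mu_I\le a_I\le m^{-m}<\epsilon$, except with probability $Im^{-1/2}$. Every point of $[-2,2]$ is then within $\epsilon$ of a covered point. ∎

**Proof of Theorem 5.3(b).** By Eq. (2) and Lemma 3.4(a), $2^{1-m}\le\epsilon_*$ for an integer $m=(N+1)T\log_2q+O_N(\log T)$.

Make each virtual neuron a relay for the line carrying its largest incoming weight, provided that weight is at least $u_{th}$. Otherwise disconnect it. The neurons choose independently, and each line is chosen with probability $(1-(1-C_{th})^N)/N$.

Since $\lambda>\lambda_+$, there is a fixed $\xi>0$ such that, with probability $1-o(1)$, every line gets at least $(1+\xi)m$ relays. The assignment depends only on $V$. Apply Lemma D.1 to each of the $N^2$ pairs of a line and an output. Then $G$ is $\epsilon_*$-universal with probability $1-o(1)$, and Theorem 3.5 gives the tickets. ∎

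## Appendix E. Proof of Theorem 6.1

Fix integers $n\ge2$ and $i\ge1$. Put $\beta_0=n^{-1/i}$ and $N=n+1$, and number the lines $0,\dots,n$. For an integer $r$, let $T=nr+i+1$ and $k=\lceil\exp\sqrt{NT}\rceil$.

Since $k=e^{O(\sqrt r)}$, we can fix $r$ so large that $\eta_r<u_{th}$ and $k2^N\eta_r\le1/4$ for all $\beta\le\beta_0$. We show that $k^*(N,T,1,1/2)>k$ on an open interval with right endpoint $\beta_0$.

*The target.* For $\beta<\beta_0$, give one target neuron the weights $\hat w_0=u_{th}-\xi$ and $\hat w_j=\xi\beta^{-jr}$ for $1\le j\le n$. Choose $\xi>0$ so small that $\sum_{j\ge1}\hat w_j<u_{th}$.

Consider $n+1$ inputs, each presenting $\mathbf e_0$ at lag $0$. Input $A_j$ also presents $\mathbf e_j$ at lag $jr$. Input $Z$ also presents $\mathbf e_j$ at lag $jr+i$ for every $j\ge1$. These inputs are $r$-spaced, and the neuron is silent before $T$.

Its final potential is $u_{th}$ on each $A_j$, so it fires. On $Z$ it is $u_{th}-\xi(1-n\beta^i)<u_{th}$, so it does not.

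*A necessary condition.* On the event of Lemma 5.2, let $F$ be the function in Eq. (4) for the matching output of an exact ticket. Put $y_j=F(\mathbf e_j)$ and $\ell_j=y_0-u_{th}+\beta^{jr}y_j$. Agreement on the $A_j$ and on $Z$ requires

$$\ell_j\ge0\quad(1\le j\le n),\qquad\beta^i\sum_{j=1}^n\ell_j+(1-n\beta^i)(y_0-u_{th})<0.$$

Therefore $0\le\ell_1\le\omega:=(\beta^{-i}-n)(k+1)$.

Let $w_1,\dots,w_k$ be the weights into this output. For some $\alpha,\alpha'\in\{0,1\}^k$,

$$\ell_1=\sum_aw_a(\alpha_a+\beta^r\alpha_a')-u_{th}.$$

If $\alpha=\alpha'=0$, then $\ell_1<0$. Otherwise some coefficient is at least $\beta^r$, so $\Pr[0\le\ell_1\le\omega]\le\omega\beta^{-r}$.

A ticket thus exists with probability at most $1/4+4^k\omega\beta^{-r}$. As $\beta\uparrow\beta_0$ we have $\omega\to0$. So this probability is below $1/2$ on an open interval $J_{n,i}$ with right endpoint $\beta_0$.

*The exceptional set.* For every $n_0\ge2$, the points $n^{-1/i}$ with $n\ge n_0$ are dense in $(0,1)$. Indeed, to approach $x$, take $n=\lceil x^{-i}\rceil$ and let $i\to\infty$. So $\bigcup_{n\ge n_0,\,i\ge1}J_{n,i}$ is open and dense. By Baire's theorem, the intersection of these sets over $n_0$ is a dense $G_\delta$. Each of its points satisfies the claimed inequality for infinitely many $N$. ∎
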